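\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\so}{O^*}
\newcommand{\somega}{\Omega^*}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\FI}{FI}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{A Sharp Rank Threshold for Noisy Gradient Descent\\ on Tucker Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tucker decomposition objective has high order saddle points, which the usual theory of local search does not cover. We ask whether noisy gradient descent escapes from them, and show that the answer depends on the rank. Consider rank $r$ decompositions of tensors with dimension $d$ and fixed order $k\ge3$. If $r\le d^{1/(k-1)}-1$, noisy gradient descent with weight decay finds an approximate global optimum in polynomial time from every starting point, with no dependence on a condition number. When the rank is exact and the signal-to-noise ratio is polynomially large, it also samples the Bayesian posterior of the tensor in polynomial time. If $r\ge d^{1/(k-1)}+2$, both statements fail for a diagonal tensor: the noise turns a saddle point into a trap that holds the dynamics for superpolynomial time. The same trap exists for the regularized objective of Frandsen and Ge, which has no spurious local minima. For optimization, padding the tensor with zeros restores the polynomial guarantee at every rank.
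\end{abstract}

\section{Introduction}

A Tucker decomposition~\citep{tucker} writes a tensor $\cT\in(\R^d)^{\otimes k}$ as $(A_1\otimes\cdots\otimes A_k)\cS$, with a core $\cS\in(\R^r)^{\otimes k}$ and factors $A_i\in\R^{d\times r}$. A common way to fit this model is to run a gradient method on the nonconvex loss
\[
L(\cS,A_1,\dots,A_k)=\tfrac12\|(A_1\otimes\cdots\otimes A_k)\cS-\cT\|_F^2 .
\]
The same loss is the negative log-likelihood in probabilistic versions of the model~\citep{chu,hoff}.

For many matrix problems, the success of local search is explained by two facts: all local minima are global, and all saddle points have a direction of negative curvature. Adding noise to gradient descent then gives a polynomial time algorithm from any starting point~\citep{ge2015,jin}. \citet{fg} proved the first fact for third order Tucker decomposition, using a regularizer that balances the factors against the core. The second fact is false here. Some saddle points only reveal a descent direction at fourth order, and escaping from such points is NP-hard in general~\citep{anandkumar}. Frandsen and Ge therefore designed a special procedure that guesses the missing directions. They left open why ordinary local search works, and what happens when the tensor is noisy.

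In this paper we study ordinary noisy gradient descent, which takes a (possibly stochastic) gradient step and adds Gaussian noise. Its worst case behavior changes abruptly at $r^{k-1}\approx d$, that is, at rank $\sqrt d$ for third order tensors.

Our first result (Theorem~\ref{thm:opt}) is that if $d>r^{k-1}+r$, then noisy gradient descent with a small weight decay reaches loss $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$ from every starting point of polynomial norm. The tensor may be arbitrarily ill conditioned, and its true rank may be smaller than $r$. If the tensor is not low rank, the error is within a $\mathrm{poly}(d)$ factor of the optimum. Any instance can be brought into this regime by appending zeros.

Our second result (Theorem~\ref{thm:sample}) concerns sampling. Under the same condition on $d$ and $r$, if the rank is exact and the signal-to-noise ratio exceeds a fixed polynomial, then the tensor produced by the algorithm is close in total variation to a draw from the posterior.

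Our third result (Theorem~\ref{thm:lower}) shows that the condition is sharp up to an additive constant in $r$. At inverse temperature $\beta$, the dynamics can miss one component of $\sum_{j\le r}e_j^{\otimes k}$ for time $\beta^{\Omega((r-1)^{k-1}-d)}$. This holds with weight decay, and also with the regularizer of \citet{fg}. So even on a landscape that has no spurious local minima and admits an efficient local search algorithm, noisy gradient descent can take exponential time.

The threshold comes from a competition between two volumes. Suppose that a direction of the model is unused in mode $i$. Then either a column of $A_i$, with $d$ entries, or the matching slice of $\cS$, with $r^{k-1}$ entries, has to be small. The loss does not care which. The noise prefers to keep the one with more entries large, since this leaves more room. If the column stays large, it points in a random direction and detects any missing component. If the slice stays large, it pins the column near zero, and the missing component becomes almost invisible.

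To turn this picture into a convergence proof, we do not follow a trajectory through the saddle points. We instead characterize all probability distributions that are approximately stationary for the dynamics. This way of studying a Markov chain is due to \citet{bala}, \citet{cheng} and \citet{liu}. Our observation is that for a multilinear model, such a distribution makes every block of parameters look like a fresh Gaussian sample given the other blocks, for all blocks at once. This takes the place of any analysis of higher derivatives.

Earlier global guarantees for gradient methods on Tucker models rely on a spectral initialization~\citep{xia,han,tong}. \citet{furman} extended the landscape theorem of Frandsen and Ge to tree tensor networks. Their hardness result needs the order to grow, while ours holds at order three. \citet{achour} give conditions under which gradient flow avoids non-strict saddles, without a running time. General bounds for Langevin dynamics are either exponential in the dimension~\citep{raginsky} or use negative curvature at saddle points~\citep{zhang,li}. \citet{moitra} prove mixing near the optimal manifold for matrix factorization. For tensors, Langevin dynamics has mainly been analyzed for a rank one signal on the sphere~\citep{benarous,das}, where the obstacle is a weak signal. Our trap instead gets stronger as the noise gets weaker. It is known that noise causes a drift along the symmetries of a model~\citep{kunin}, and that state dependent noise can make saddle points attractive~\citep{chen}. Comparing volumes near a singular set is also the basic idea of singular learning theory~\citep{watanabe}.

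\section{Preliminaries}

\subsection{Tensor Notation}

The order $k\ge3$ is fixed, and all constants may depend on it. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_j$ for the $j$-th largest singular value. The mode $i$ flattening of a tensor $\cX$ is $\cX_{(i)}$. The tensor has multilinear rank at most $r$ if all its flattenings have rank at most $r$. A matrix with subscript $i$ acts on mode $i$ of a tensor, so matrices with different subscripts commute.

The parameters are $\theta=(\cS,A_1,\dots,A_k)\in\R^N$, where $N=r^k+kdr$ and $r\le d$. We call $\cS,A_1,\dots,A_k$ the \emph{blocks} of $\theta$. The represented tensor is $\cW=\cW(\theta)=A_1\cdots A_k\cS$. Our factors are the transposes of those in \citet{fg}.

\subsection{Objective and Algorithm}

The input is $\cT=\cT^*+\cZ$, where $\cT^*$ has multilinear rank at most $r$ and $\cZ$ is an arbitrary tensor. For an inverse temperature $\beta\ge1$, our main objective is the loss with weight decay,
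\begin{equation}\label{eq:f}
f(\theta)=\frac12\|\cW-\cT\|^2+\frac1{2\beta}\|\theta\|^2 .
\end{equation}
The distribution $\pi\propto e^{-\beta f}$ is the posterior for a standard Gaussian prior on $\theta$ and Gaussian observation noise of variance $1/\beta$. Note that $f$ can have spurious local minima, for example the origin. In the lower bound we also consider the objective of \citet{fg},
\begin{equation}\label{eq:fg}
f(\theta)=\frac12\|\cW-\cT\|^2+\lambda\Big(\sum_i\|D_i\|^2\Big)^2,\qquad D_i=A_i^\top A_i-\cS_{(i)}\cS_{(i)}^\top .
\end{equation}
They show that for $k=3$, $\lambda>0$ and $\cT$ of multilinear rank $(r,r,r)$ with $r<d$, every local minimum of \eqref{eq:fg} has value zero. Unless we say otherwise, $f$ means \eqref{eq:f}.

We fix a failure probability $\delta\in(0,1)$ and a number
\[
M\ge\max\big\{2,\ d,\ \|\cT^*\|,\ \sqrt\beta\,\|\cZ\|,\ 1/\delta\big\}.
\]
The notations $\so(\cdot)$ and $\somega(\cdot)$ hide polynomial factors of $M$. They never hide powers of $\beta$.

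\emph{Noisy gradient descent} with step size $\eta$ is the iteration
\begin{equation}\label{eq:ngd}
\theta^{(n+1)}=\theta^{(n)}-\eta g_n+\sqrt{2\eta/\beta}\;\xi_n,\qquad \theta^{(0)}=\theta_0,
\end{equation}
where each $\xi_n$ is a fresh standard Gaussian vector. Here $g_n$ is any estimate with conditional mean $\nabla f(\theta^{(n)})$ and norm at most $(M(1+\|\theta^{(n)}\|))^{10k}$. The exact gradient qualifies, and so does the usual estimate from one random entry of $\cT$. As $\eta\to0$, the iteration becomes the \emph{Langevin diffusion}
\begin{equation}\label{eq:sde}
\mathrm d\theta_t=-\nabla f(\theta_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm d\mathsf B_t ,
\end{equation}
where $\mathsf B_t$ is a standard Brownian motion.

\subsection{Approximately Stationary Distributions}

For a distribution $\nu$ with density $p=\mathrm d\nu/\mathrm d\pi$, the relative Fisher information is
\[
\FI(\nu)=\E_\nu\|\nabla\log p\|^2=4\,\E_\pi\|\nabla\sqrt p\|^2 .
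\]
It is convex in $\nu$. We say that $\nu$ is \emph{$\iota$-stationary} if it has a finite second moment and
\[
\FI(\nu)\cdot\E_\nu(1+\|\theta\|^2)\le\iota^2 .
\]
For a general objective this does not imply that $\nu$ is close to $\pi$, because $\nu$ could sit in one deep local minimum. It does have the following two consequences.

\begin{lemma}\label{lem:tools}
Let $\nu$ be $\delta$-stationary.
\begin{enumerate}
\item[(a)] Let $\phi$ be a $C^1$ vector field with $\|\phi(\theta)\|\le\|\theta\|$ and bounded divergence, along which the derivative of $\cW$ is zero. Then $|\E_\nu[\dv\phi-\langle\phi,\theta\rangle]|\le\delta$.
\item[(b)] Fix a block. Suppose an event has probability at least $1-\delta$ when this block is drawn from its conditional law under $\pi$, for every value of the other blocks. Then the event has probability at least $1-2\delta$ under $\nu$.
\end{enumerate}
\end{lemma}
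\begin{proof}
(a) We have $\langle\phi,\beta\nabla f\rangle=\langle\phi,\theta\rangle$. Integration by parts gives $\E_\nu[\dv\phi-\langle\phi,\theta\rangle]=-\E_\nu\langle\phi,\nabla\log p\rangle$. To justify it, multiply $\phi$ by a smooth cutoff at radius $\rho$. The extra divergence term is bounded and supported on $\|\theta\|\ge\rho$, so its expectation vanishes as $\rho\to\infty$. Now apply Cauchy--Schwarz.

(b) With the other blocks fixed, $\cW=Jx$ is a linear function of the chosen block $x$. So the conditional law of $x$ under $\pi$ is Gaussian with precision $\beta J^\top J+I\succeq I$. Let $\nu'$ be obtained from $\nu$ by resampling $x$ from this law. The Gaussian logarithmic Sobolev inequality~\citep{bgl}, applied conditionally, gives $\KL(\nu\|\nu')\le\FI(\nu)/2$. By Pinsker's inequality, $\TV(\nu,\nu')\le\delta$.
\end{proof}

\section{Characterization of Stationary Distributions}\label{sec:static}

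In this section we show that below the threshold, every approximately stationary distribution is concentrated on nearly optimal points.

\begin{theorem}\label{thm:static}
Suppose $d>r^{k-1}+r$, and let $\nu$ be $\delta$-stationary. With probability $1-O(\delta)$ over $\theta\sim\nu$,
\[
\|\cW-\cT^*\|=\so(\beta^{-1/2}),\qquad\|\theta\|=\so(1),\qquad\sigma_r(A_i)=\somega(1)\ \text{ for all }i .
\]
\end{theorem}

Throughout the section, $\nu$, $d$ and $r$ are as in the theorem. Let $U_i\in\R^{d\times r}$ have orthonormal columns whose span contains the column span of $\cT^*_{(i)}$. Let $P_i$ be the orthogonal projection onto the column span of $A_i$. The proof has four steps.

\vspace{0.1in}
\noindent{\bf Conditioning the factors} Rescaling a factor against the core does not change $\cW$, but it changes volume. This keeps $A_i$ away from rank deficiency (Lemma~\ref{lem:cond}), and it is the reason for the condition on $d$.

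\vspace{0.1in}
\noindent{\bf Bounding the angles} Given the other blocks, $A_i$ is a matrix nearly inside the correct subspace plus Gaussian noise. So its span is not close to orthogonal to any direction of $U_i$ (Lemma~\ref{lem:angle}).

\vspace{0.1in}
\noindent{\bf Fitting the core} Since the factors are well conditioned, $\cW$ is close to the projection of $\cT^*$ onto their spans (Lemma~\ref{lem:core}).

\vspace{0.1in}
\noindent{\bf Ruling out missing directions} At such a point, a missing direction would already be visible in the gradient (Lemma~\ref{lem:missing}).

\subsection{Conditioning the Factors}

\begin{lemma}\label{lem:cond}
For each $i$, with probability $1-O(\delta)$ we have $\sigma_r(A_i)^2\ge\delta/r$ and $\|A_i\|^2\le3\|\cS\|^2+\so(1)$.
\end{lemma}
\begin{proof}
Write $A=A_i$, $G=A^\top A$, $\gamma=\delta/r$ and $H=\gamma(G+\gamma I)^{-1}$. Then $0\prec H\preceq I$ and $GH=\gamma(I-H)$. Let $\phi$ be the vector field
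\[
\Delta A=AH,\qquad\Delta\cS_{(i)}=-H\cS_{(i)} .
\]
The derivative of $\cW$ along $\phi$ is zero, and $\langle\phi,\theta\rangle\le\tr(GH)\le\delta$.

The core contributes $-r^{k-1}\tr H$ to the divergence. The derivative of $A\mapsto AH$ is the linear map
\[
X\mapsto XH-\gamma^{-1}AH(X^\top A+A^\top X)H ,
\]
whose trace is $d\tr H-\gamma^{-1}\tr(HGH)-\gamma^{-1}\tr(GH)\tr H$. Substituting $GH=\gamma(I-H)$ gives
\[
\dv\phi=(d-r^{k-1}-r-1)\tr H+\tr(H^2)+(\tr H)^2 .
\]
All three terms are nonnegative. If $\sigma_r(A)^2\le\gamma$, then $H$ has an eigenvalue of at least $1/2$, so $\dv\phi\ge1/2$. Lemma~\ref{lem:tools}(a) gives $\E_\nu\dv\phi\le2\delta$, so this happens with probability at most $4\delta$.

For the second claim let $a=\|A\|^2$, $b=\|\cS\|^2$ and $\chi=(a-b)/(a+b+1)$. Use the field $\Delta A=\chi A$, $\Delta\cS=-\chi\cS$. Its divergence is
\[
\chi\,(dr-r^k)+\frac{2(a+b)}{a+b+1}-2\chi^2\le dr+2 .
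\]
By Lemma~\ref{lem:tools}(a), the expectation of $(a-b)^2/(a+b+1)$ is at most $dr+3$. This quantity is at least $2a/9$ whenever $a\ge3b+1$, so the claim follows from Markov's inequality.
\end{proof}

\subsection{Bounding the Angles}

When $A_i^\top U_i$ is invertible, define the oblique projection $\Lambda_i=U_i(A_i^\top U_i)^{-1}A_i^\top$. It satisfies
\begin{equation}\label{eq:oblique}
\Lambda_iP_i\cT^*=\Lambda_i\cT^*=\cT^*,\qquad A_i^\top(\Lambda_i-I)=0 .
\end{equation}

\begin{lemma}\label{lem:angle}
For each $i$, with probability $1-O(\delta)$ the matrix $\Lambda_i$ is defined and $\|\Lambda_i\|_2=\so(1)$.
\end{lemma}
\begin{proof}
We drop the subscript $i$ on matrices. By Lemma~\ref{lem:tools}(b), we may fix the other blocks and draw $A$ from its conditional law. Write $\cW_{(i)}=AQ$, where $Q$ depends only on the other blocks, and let $\Sigma=(\beta QQ^\top+I)^{-1/2}$. Then
\[
A=\tilde A\Sigma,\qquad\tilde A=\beta\,\cT_{(i)}Q^\top\Sigma+\Xi ,
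\]
where $\Xi$ is a standard Gaussian matrix. The factor $\Sigma$ cancels in the definition of $\Lambda$, so
\[
\|\Lambda\|_2=\|\tilde A(U^\top\tilde A)^{-1}\|_2\le1+\|(I-UU^\top)\tilde A\|\,\|(U^\top\tilde A)^{-1}\| .
\]
Since $(I-UU^\top)\cT^*_{(i)}=0$ and $\|\sqrt\beta\,Q^\top\Sigma\|_2\le1$, the first norm on the right is at most $\sqrt\beta\|\cZ\|+\|\Xi\|$. This is $\so(1)$ with probability $1-\delta/2$.

For the second norm we use a standard argument from smoothed analysis~\citep{sst}. The matrix $U^\top\tilde A$ is a fixed $r\times r$ matrix plus a standard Gaussian matrix. Each row is at distance at least $\delta/(2r)$ from the span of the other rows, except with probability $\delta/(2r)$. The squared norm of the inverse is the sum of the inverse squares of these distances. Hence it is at most $4r^3/\delta^2$ with probability $1-\delta/2$.
\end{proof}

\subsection{Fitting the Core}

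We first record that each block is nearly optimal given the others.

\begin{lemma}\label{lem:block}
With probability $1-O(\delta)$ the following holds for every block $x$. If we write $\cW=Jx$, then for all directions $\Delta$,
\begin{equation}\label{eq:block}
\big|\beta\langle\cW-\cT,J\Delta\rangle+\langle x,\Delta\rangle\big|\le\sqrt{N/\delta}\,\big(\beta\|J\Delta\|^2+\|\Delta\|^2\big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Under the conditional law of $x$, the vector $(\beta J^\top J+I)^{-1/2}\beta\nabla_xf$ is a standard Gaussian. Its squared norm is at most $N/\delta$ with probability $1-\delta$. Apply Lemma~\ref{lem:tools}(b) and Cauchy--Schwarz.
\end{proof}

We call $\theta$ \emph{typical} if it satisfies the conclusions of Lemmas~\ref{lem:cond}, \ref{lem:angle} and~\ref{lem:block} for all modes and blocks. The rest of the argument is deterministic.

\begin{lemma}\label{lem:core}
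If $\theta$ is typical, then $\cF=\cW-P_1\cdots P_k\cT^*$ has norm $\so(\beta^{-1/2})$, and $\|\theta\|=\so(1)$.
\end{lemma}
\begin{proof}
Let $\cS'=A_1^+\cdots A_k^+\cT^*$, where $A_i^+$ is the pseudoinverse. By Lemma~\ref{lem:cond}, $\|\cS'\|=\so(1)$. Apply \eqref{eq:block} to the core with $\Delta=\cS-\cS'$, so that $J\Delta=\cF$. Since $\cF$ lies in the range of $P_1\cdots P_k$, we have $\langle\cW-\cT^*,\cF\rangle=\|\cF\|^2$. Setting $y^2=\beta\|\cF\|^2+\|\Delta\|^2$, we obtain
\[
y^2\le\beta\langle\cZ,\cF\rangle-\langle\cS',\Delta\rangle+\sqrt{N/\delta}\,y\le\big(M+\|\cS'\|+\sqrt{N/\delta}\big)\,y .
\]
Thus $y=\so(1)$, which bounds both $\cF$ and $\cS$. Lemma~\ref{lem:cond} then bounds the factors.
\end{proof}

\subsection{Ruling Out Missing Directions}

\begin{lemma}\label{lem:missing}
If $\theta$ is typical, then $\|(I-P_i)\cT^*\|=\so(\beta^{-1/2})$ for all $i$.
\end{lemma}
\begin{proof}
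By symmetry take $i=1$. Consider the direction $\Delta=(\Lambda_1-I)A_1$ for the block $A_1$. We have $\|\Delta\|=\so(1)$, and $\langle A_1,\Delta\rangle=0$ by \eqref{eq:oblique}. Define
\[
\cX=J\Delta=(\Lambda_1-I)\cW,\qquad\cY=(I-P_1)P_2\cdots P_k\cT^* .
\]
By \eqref{eq:oblique}, $\cX=\cY+(\Lambda_1-I)\cF$, so $\|\cX-\cY\|=\so(\beta^{-1/2})$.

The tensor $\cX$ lies in the range of the orthogonal projection $(I-P_1)P_2\cdots P_k$, which sends $\cW$ to $0$ and $\cT^*$ to $\cY$. Therefore
\[
\langle\cT-\cW,\cX\rangle=\langle\cY+\cZ,\cX\rangle\ge\|\cX\|^2-\so(\beta^{-1/2})\|\cX\| .
\]
Now \eqref{eq:block} gives $\beta\|\cX\|^2\le\so(1)(\sqrt\beta\|\cX\|+1)$. Hence $\cX$ and $\cY$ have norm $\so(\beta^{-1/2})$. Finally, $(I-P_1)\cT^*=\Lambda_2\cdots\Lambda_k\cY$ by \eqref{eq:oblique}, and each $\Lambda_j$ has norm $\so(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:static}}

\begin{proof}
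By a union bound, $\theta$ is typical with probability $1-O(\delta)$. In that case Lemmas~\ref{lem:core} and~\ref{lem:missing} give
\[
\|\cW-\cT^*\|\le\|\cF\|+\sum_i\|(I-P_i)\cT^*\|=\so(\beta^{-1/2}).
\]
The other two bounds are in Lemmas~\ref{lem:cond} and~\ref{lem:core}.
\end{proof}

\section{Escaping from Saddle Points below the Threshold}\label{sec:upper}

We now turn Theorem~\ref{thm:static} into guarantees for the algorithm. Both of them concern the last iterate.

\begin{theorem}\label{thm:opt}
There is a constant $C=C(k)$ with the following property. Suppose $d>r^{k-1}+r$, and let $\theta_0$ be any point. Choose
\[
\tau\ge\big(M\beta(1+\|\theta_0\|)\big)^C,\qquad\eta\le\tau^{-C},\qquad n=\lceil\tau/\eta\rceil .
\]
Then with probability at least $1-\delta$, noisy gradient descent satisfies $\|\cW(\theta^{(n)})-\cT^*\|^2\le M^C/\beta$.
\end{theorem}

\begin{theorem}\label{thm:sample}
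In the setting of Theorem~\ref{thm:opt}, suppose also that $\sigma_r(\cT^*_{(i)})\ge1/M$ for all $i$, and that $\beta\ge M^C$. Then the law of $\cW(\theta^{(n)})$ is within total variation distance $\delta$ of the law of $\cW$ under the posterior $\pi$.
\end{theorem}

To read these statements, take $\|\cT^*\|\le1$ and a constant $\delta$. If $\cZ=0$, we can use $M=O(d)$, and $\beta=M^C/\epsilon$ gives squared error $\epsilon$ in $\mathrm{poly}(d,1/\epsilon,\|\theta_0\|)$ steps. For a general $\cT$, let $\cT^*$ be a best approximation of multilinear rank at most $r$. The choice $1/\beta\approx\|\cZ\|^2+\epsilon$ again allows $M=O(d)$, and gives squared error $\mathrm{poly}(d)(\|\cZ\|^2+\epsilon)$. In the Bayesian model the entries of $\cZ$ have variance $1/\beta$, so $\sqrt\beta\|\cZ\|=O(d^{k/2})$ with high probability.

If $d\le r^{k-1}+r$, we can pad $\cT$ with zeros to dimension $r^{k-1}+r+1$, run the algorithm, and delete the extra rows of the factors. Deleting them does not increase the error. So the optimization guarantee is available at every rank.

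We first compare the algorithm with the diffusion. We then show that the law of the diffusion becomes approximately stationary in polynomial time. For Theorem~\ref{thm:sample} we also show that approximate stationarity determines the law of $\cW$.

\subsection{Bounded Trajectories and Discretization}

Since $\cW$ is homogeneous of degree $k+1$,
\[
\langle\theta,\nabla L\rangle=(k+1)\langle\cW-\cT,\cW\rangle\ge-(k+1)\|\cT\|^2/4 .
\]
By It\^o's formula, the drift of $\|\theta_t\|^2$ is at most $\so(1)-2\|\theta_t\|^2/\beta$. Hence the diffusion does not explode, and
\begin{equation}\label{eq:moment}
\sup_t\E\|\theta_t\|^2\le\E\|\theta_0\|^2+\so(\beta),\qquad
\Pr\Big[\sup_{t\le\tau}\|\theta_t\|\ge K\Big]\le\frac{\E\|\theta_0\|^2+\so(\tau)}{K^2}.
\end{equation}
In particular it is reversible with respect to $\pi$. The next lemma is the usual Girsanov comparison~\citep{dalalyan}.

\begin{lemma}\label{lem:discrete}
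Let $f$ be \eqref{eq:f}, or \eqref{eq:fg} with $\lambda\le1$. Suppose the diffusion from $\theta_0$ stays in the ball of radius $K\ge1$ until time $\tau\ge1$ with probability $1-\delta$. If $\eta\le1/\mathrm{poly}(M,\beta,K,\tau)$, there is a coupling under which, with probability $1-2\delta$, we have $\theta^{(n)}=\theta_{n\eta}$ for all $n\le\tau/\eta$.
\end{lemma}
\begin{proof}
Let $b$ be $\nabla f$ composed with the projection onto the ball. Modify both processes to use $b$ outside the ball. There is a $\rho=\mathrm{poly}(M,K)$ that bounds $b$, its Lipschitz constant, and the gradient estimates. By Girsanov's theorem, the relative entropy of the modified diffusion at the grid times with respect to the iteration with exact drift $b$ is at most
\[
\frac\beta4\int_0^\tau\E\|b(\theta_t)-b(\theta_{\eta\lfloor t/\eta\rfloor})\|^2\,\mathrm dt\le\frac{\beta\tau\rho^2}4\Big(2\eta^2\rho^2+\frac{4N\eta}\beta\Big).
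\]
Next compare one stochastic step with one exact step, given the past. Let $\zeta,\zeta'$ be independent copies of the estimation error. They have mean zero and norm at most $2\rho$. When $2\eta\beta\rho^2\le1$, the $\chi^2$ divergence between the two steps is
\[
\E\exp(\eta\beta\langle\zeta,\zeta'\rangle/2)-1\le(2\eta\beta\rho^2)^2 .
\]
Summing over the steps, the relative entropy between the two iterations is at most $4\tau\eta\beta^2\rho^4$. For small $\eta$, Pinsker's inequality shows that the two modified processes are within total variation distance $\delta$. If they agree and stay in the ball, then the modification has no effect.
\end{proof}

\subsection{Reaching Approximate Stationarity}

It is known that a time average of the diffusion has small Fisher information~\citep{bala}. Reversibility lets us pass from the average to a fixed time.

\begin{lemma}\label{lem:time}
Let $\iota>0$. For every $t\ge\mathrm{poly}(M,\beta,\|\theta_0\|,1/\iota)$, the law of $\theta_t$ is within total variation distance $O(\delta)$ of an $\iota$-stationary distribution.
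\end{lemma}
\begin{proof}
Truncate the drift as above, using \eqref{eq:moment} with $\tau=1$. Girsanov's theorem shows that at a time $t_0=1/\mathrm{poly}(M,\beta,\|\theta_0\|)$, the law of the diffusion is within $O(\delta)$ of $\nu_0=\mathcal N(\theta_0,(2t_0/\beta)I)$. So it suffices to study the laws $\nu_t$ of the diffusion started from $\nu_0$. Since $\int e^{-\beta f}\le(2\pi)^{N/2}$,
\[
\KL(\nu_0\|\pi)\le\beta\,\E_{\nu_0}f+\frac N2\log\frac\beta{2t_0}.
\]
Let $\kappa=\mathrm{poly}(M,\beta,\|\theta_0\|)$ bound both this quantity and $\sup_t\E_{\nu_t}(1+\|\theta\|^2)$.

Entropy dissipation~\citep{bgl} gives $\int_0^\infty\FI(\nu_t)\,\mathrm dt\le\beta\kappa$. Put $\ell=\beta\kappa^2/\iota^2$. By convexity of $\FI$, the average $\bar\nu_t=\frac1\ell\int_0^\ell\nu_{t+u}\,\mathrm du$ is $\iota$-stationary for every $t$.

It remains to compare $\nu_t$ with $\bar\nu_t$. Fix $u\in(0,\ell]$, and let $\mathsf P$ be the transition kernel for time $u/2$. Reversibility and the chain rule give, for any $\mu$,
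\[
\KL(\mu\|\pi)-\KL(\mu\mathsf P\|\pi)=\KL\big(\mu(\mathrm dx)\mathsf P(x,\mathrm dy)\,\big\|\,\mu\mathsf P(\mathrm dy)\mathsf P(y,\mathrm dx)\big)\ge\KL(\mu\|\mu\mathsf P^2).
\]
Let $j_0=\lceil\kappa/\delta^2\rceil$, and apply this to $\mu=\nu_{ju/2}$ for $j=0,\dots,j_0-1$. The left sides sum to at most $\kappa$. So $\TV(\nu_a,\nu_{a+u})\le\delta$ for some $a\le j_0\ell$. Markov kernels contract total variation, so the same bound holds with any $t\ge j_0\ell$ in place of $a$. Averaging over $u$ gives $\TV(\nu_t,\bar\nu_t)\le\delta$.
\end{proof}

\subsection{Identifying the Stationary Distribution}

The condition $d>r^{k-1}+r$ now appears a second time. It makes the posterior nearly log-concave in suitable coordinates.

\begin{lemma}\label{lem:unique}
Under the assumptions of Theorem~\ref{thm:sample}, there is an $\iota=\somega(1)$ such that for every $\iota$-stationary $\nu$, the laws of $\cW$ under $\nu$ and $\pi$ are within total variation distance $O(\delta)$.
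\end{lemma}
\begin{proof}
The group $O(r)^k$ acts by $A_i\mapsto A_iO_i$ and $\cS\mapsto O_1^\top\cdots O_k^\top\cS$. The action is isometric and preserves $\cW$ and $\pi$. After averaging over it, we may assume that $p=\mathrm d\nu/\mathrm d\pi$ is invariant.

Let $U_i^\perp$ complete $U_i$ to an orthonormal basis. For almost every $\theta$ we can write
\[
A_i=(U_i+U_i^\perp E_i)X_i,\qquad K_i=X_iX_i^\top,\qquad\cC=X_1\cdots X_k\cS ,
\]
with $X_i$ invertible. The variables $(K,E,\cC)$ parametrize the orbits, and $\cW=\prod_i(U_i+U_i^\perp E_i)\,\cC$. The volume elements are
\[
\mathrm dA_i=|\det X_i|^{d-r}\mathrm dX_i\,\mathrm dE_i,\qquad\mathrm d\cS=\prod_i|\det X_i|^{-r^{k-1}}\mathrm d\cC,\qquad\mathrm dX_i\propto(\det K_i)^{-1/2}\mathrm dK_i\,\mathrm dO_i .
\]
So, up to a constant, the negative log density of $\pi$ in these variables is
\begin{equation}\label{eq:density}
\frac\beta2\|\cW-\cT\|^2+\frac12\langle\cC,K_1^{-1}\cdots K_k^{-1}\cC\rangle+\frac12\sum_i\tr\big((I+E_i^\top E_i)K_i\big)-\frac{d-r^{k-1}-r-1}2\sum_i\log\det K_i .
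\end{equation}

Write $\cT^*=U_1\cdots U_k\cC^*$. For a suitable $q=\so(1)$, consider the convex set
\[
\mathsf D=\big\{q^{-1}I\preceq K_i\preceq qI,\quad\|E_i\|\le q/\sqrt\beta,\quad\|\cC-\cC^*\|\le q/\sqrt\beta\big\}.
\]
Every point that satisfies the conclusion of Theorem~\ref{thm:static} lies in $\mathsf D$. Indeed, $\cC-\cC^*$ and $E_i\cC$ are blocks of $\cW-\cT^*$ in the bases $(U_j,U_j^\perp)$. For large $\beta$ this gives $\sigma_r(\cC_{(i)})\ge1/(2M)$, and hence the bound on $E_i$. The singular values of $X_i$ are then within a factor of two of those of $A_i$. Theorem~\ref{thm:static} applies to $\nu$ when $\iota\le\delta$, and also to $\pi$. So both give $\mathsf D$ mass $1-O(\delta)$.

On $\mathsf D$ we make three changes to \eqref{eq:density}. We replace $\cW$ by its linearization at $(E,\cC)=(0,\cC^*)$, replace $\cC$ by $\cC^*$ in the second term, and drop $E_i^\top E_i$. The total change is $\so(\beta^{-1/2})\le1$. The resulting function is convex. This is clear for all terms but the second, where it is a special case of a result of \citet{ando}. To check it directly, normalize $K_i=I$ by a congruence. For symmetric $H_i$, the coefficient of $t^2$ in $\prod_i(I+tH_i)^{-1}$ is $\frac12\sum_iH_i^2+\frac12(\sum_iH_i)^2\succeq0$.

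A log-concave distribution on a convex set of diameter $D$ satisfies $\mathrm{Var}(g)\le D^2\,\E\|\nabla g\|^2$ for all $g$~\citep{pw,fnt}. Changing the density by a bounded factor changes this constant by a bounded factor. Moreover, the map $(K,E,\cC)\mapsto\theta$ with $X_i=K_i^{1/2}$ is $\so(1)$-Lipschitz on $\mathsf D$. Apply the inequality to $g=\sqrt p$, and let $\bar g$ be its mean on $\mathsf D$ under $\pi$. We get
\[
\int_{\mathsf D}(g-\bar g)^2\,\mathrm d\pi\le\so(1)\FI(\nu)\le\so(\iota^2).
\]
By Cauchy--Schwarz, $\int_{\mathsf D}|p-\bar g^2|\,\mathrm d\pi\le\so(\iota)$, which is at most $\delta$ for a suitable $\iota$. Since $\nu(\mathsf D)$ and $\pi(\mathsf D)$ are both $1-O(\delta)$, it follows that $\TV(\nu,\pi)=O(\delta)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:opt} and~\ref{thm:sample}}

\begin{proof}
Take $C$ large. By \eqref{eq:moment} and Lemma~\ref{lem:discrete}, the law of $\theta^{(n)}$ is within $O(\delta)$ of the law of $\theta_{n\eta}$. By Lemma~\ref{lem:time}, the latter is within $O(\delta)$ of an $\iota$-stationary distribution, for any prescribed $\iota=\somega(1)$. Theorem~\ref{thm:opt} now follows from Theorem~\ref{thm:static}, and Theorem~\ref{thm:sample} follows from Lemma~\ref{lem:unique}, with $O(\delta)$ in place of $\delta$. Dividing $\delta$ by a constant only changes $C$.
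\end{proof}

\section{Trapping at Saddle Points above the Threshold}\label{sec:lower}

We now show that the condition on the rank is needed.

\begin{theorem}\label{thm:lower}
There is a constant $C=C(k)$ with the following property. Suppose $r\le d$ and $m=(r-1)^{k-1}-d\ge1$, and let $\cT^*=\sum_{j=1}^re_j^{\otimes k}$. Let $f$ be \eqref{eq:f}, or \eqref{eq:fg} with $1/M\le\lambda\le1$. If $\beta\ge M^C$, there is a set of starting points of positive volume from which, with probability at least $0.99$, the diffusion \eqref{eq:sde} satisfies
\[
\|\cW(\theta_t)-\cT^*\|\ge\tfrac12\qquad\text{for all }t\le\beta^{m/40-2}.
\]
\end{theorem}

The theorem includes the exact case $\cZ=0$. If $r\ge d^{1/(k-1)}+2$, then $m\ge d^{(k-2)/(k-1)}$, so the time is superpolynomial. If $r\ge1.01\,d^{1/(k-1)}$, it is $\beta^{\Omega(d)}$ for large $d$. On the other side, $r\le d^{1/(k-1)}-1$ implies $d>r^{k-1}+r$, so Section~\ref{sec:upper} applies.

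The trap that we construct is bounded. By Lemma~\ref{lem:discrete}, it therefore also holds the iteration \eqref{eq:ngd} with probability $0.9$ up to any horizon $1\le\tau\le\beta^{m/40-2}$, provided that $\eta\le1/\mathrm{poly}(\beta,\tau)$. Mixing fails as well, because $\pi$ gives mass $e^{-\Omega(\beta)}$ to the set $\|\cW-\cT^*\|\ge1/2$. To see this, compare with a ball of radius $1/\beta$ around an exact decomposition of $\cT^*$.

In this section $\so$ and $\somega$ also hide powers of $\log\beta$. We take $C$ so large that each quantity $\so(\beta^{-c})$ below, with $c>0$ a constant, is as small as we need. Put
\[
s=r-1,\qquad\cT_0=\sum_{j\le s}e_j^{\otimes k},\qquad w(\theta)=\langle\cW,e_r^{\otimes k}\rangle .
\]
Up to an additive constant, $\beta f=h-\beta w$, where
\[
h(\theta)=\frac\beta2\|\cW-\cT_0-\cZ\|^2+V(\theta),\qquad V=\frac12\|\theta\|^2\quad\text{or}\quad V=\beta\lambda\Big(\sum_i\|D_i\|^2\Big)^2 .
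\]
Thus $h$ is the potential for the problem without the last component, and this component acts on the dynamics only through $w$. We first find a region where $\beta|w|\le1$. We then show that the boundary of this region has very little mass.

\subsection{Constructing the Trap}

Let $\Gamma_0=M^2+1+(k+1)r$ and $\Gamma=\Gamma_0+2+4N\log\beta$. Note that $\Gamma=\so(1)$.

\begin{lemma}\label{lem:sublevel}
If $h(\theta)<\Gamma$, then $\|\cW-\cT_0\|=\so(\beta^{-1/2})$ and $\|\theta\|=\so(1)$. For the objective \eqref{eq:fg} we also have $\|D_i\|=\so(\beta^{-1/4})$.
\end{lemma}
\begin{proof}
Only the bound on $\|\theta\|$ for \eqref{eq:fg} needs an argument, and we adapt the one in \citet{fg}. Let unit vectors $x_1,\dots,x_k$ maximize $\sigma=\langle\cS,x_1\otimes\cdots\otimes x_k\rangle$. Then $\sigma\ge r^{-k/2}\|\cS\|$, and $\cS_{(i)}$ maps $\bigotimes_{j\ne i}x_j$ to $\sigma x_i$. Since $\|D_i\|\le1$,
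\[
A_i^\top A_i+I\succeq\cS_{(i)}\cS_{(i)}^\top\succeq\sigma^2x_ix_i^\top,\qquad\|A_i\|_2^2\le\|\cS\|^2+1 .
\]
It follows that
\[
\sigma^{2k+2}\le\Big\langle\cS,\prod_i(A_i^\top A_i+I)\,\cS\Big\rangle\le\|\cW\|^2+2^k\|\cS\|^2(\|\cS\|^2+1)^{k-1}.
\]
This forces $\|\cS\|=\so(1)$, and the bound on the factors follows.
\end{proof}

We now introduce coordinates on $\{h<\Gamma\}$. Let $B_i$ consist of the first $s$ rows of $A_i$, and let $Y_i$ consist of the other $d-s$ rows. The tensor $B_1\cdots B_k\cS$ is the leading block of $\cW$, so by Lemma~\ref{lem:sublevel} each of its flattenings has $\sigma_s\ge1/2$. Hence $\sigma_s(B_i)=\somega(1)$. Let the unit vector $u_i$ span the kernel of $B_i$. This is the unused direction in mode $i$. Put
\[
\Pi_i=I-u_iu_i^\top,\qquad a_i=A_iu_i,\qquad\cS^0=\Pi_1\cdots\Pi_k\cS,\qquad\cS^i=\Big(\prod_{j\ne i}\Pi_j\Big)\cS .
\]
Since $B_1\cdots B_k\cS=B_1\cdots B_k\cS^0$, we also have $\sigma_s(\cS^0_{(i)})=\somega(1)$.

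The unused slice $u_i^\top\cS^i_{(i)}$ lies in the space $\bigotimes_{j\ne i}u_j^\perp$ of dimension $s^{k-1}$. We split it into a part in the row span of $\cS^0_{(i)}$ and an orthogonal part $z_i$:
\begin{equation}\label{eq:split}
\cS^i_{(i)}=\cS^0_{(i)}+u_i\big(v_i^\top\cS^0_{(i)}+z_i^\top\big),\qquad v_i\perp u_i,\qquad\cS^0_{(i)}z_i=0 .
\end{equation}
Here $\|v_i\|=\so(1)$. The vector $z_i$ ranges over a space of dimension $s^{k-1}-s$, and $a_i$ ranges over a space of dimension $d-s$. The difference of these dimensions is $m$.

Changing the sign of $u_i$ changes the signs of $a_i,v_i,z_i$, and affects nothing below. The number $\|z_i\|$ is computed from projections onto the row spans of rank $s$ matrices with $\sigma_s=\somega(1)$. So it is locally $\so(1)$-Lipschitz on $\{h<\Gamma\}$. With $z_*=\beta^{-0.16}$, the trap is the bounded open set
\[
\mathsf T=\{\theta:\ h(\theta)<\Gamma,\ \ \|z_i\|>z_*\text{ for all }i\}.
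\]

\begin{lemma}\label{lem:invisible}
On $\mathsf T$ we have $\|a_i\|\le\|Y_i\|=\so(\beta^{-0.34})$ and $|w|\le1/\beta$.
\end{lemma}
\begin{proof}
The tensor $Y_i\prod_{j\ne i}B_j\,\cS^i$ is a block of $\cW-\cT_0$. Each $B_j$ is invertible on $u_j^\perp$ with inverse of norm $\so(1)$. Hence $\|Y_i\cS^i_{(i)}\|=\so(\beta^{-1/2})$. By \eqref{eq:split},
\[
Y_i\cS^i_{(i)}=(Y_i\Pi_i+Y_iu_iv_i^\top)\,\cS^0_{(i)}+Y_iu_iz_i^\top ,
\]
and the two terms are orthogonal. The second gives $\|Y_iu_i\|=\so(\beta^{-1/2}/z_*)=\so(\beta^{-0.34})$. The first then gives the same bound for $Y_i\Pi_i$. Row $r$ of $A_i$ is a row of $Y_i$, so $|w|\le\|\cS\|\prod_i\|Y_i\|=\so(\beta^{-0.34k})$. This is at most $1/\beta$ because $k\ge3$.
\end{proof}

\subsection{Expanding Volume near the Boundary}

One way to leave $\mathsf T$ is for some $z_i$ to become small. To show that this is rare, we stretch $z_i$ and shrink $a_i$ by the same factor.

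\begin{lemma}\label{lem:expand}
Let $\alpha=\beta^{0.03}$. For each $i$ there is a smooth injective map $\Phi_i$ on $\{\theta\in\mathsf T:\|z_i\|<2z_*\}$ with Jacobian determinant $\alpha^m$ and $h\circ\Phi_i\le h+1$. It multiplies $z_i$ by $\alpha$ and preserves $z_j$ for $j\ne i$.
\end{lemma}
\begin{proof}
Take $i=1$. The map changes only $\cS$ and $A_1$, by
\[
\Delta\cS=(\alpha-1)\,u_1\otimes z_1,\qquad\Delta A_1=-(1-1/\alpha)\,a_1(u_1-v_1)^\top .
\]
The first $s$ entries of $a_1$ vanish, so all $B_j$ and $u_j$ are unchanged. So are $\cS^0$, $v_1$, and $\cS^j$ for $j\ne1$. The pair $(z_1,a_1)$ becomes $(\alpha z_1,a_1/\alpha)$. Thus the same formula with $1/\alpha$ in place of $\alpha$ inverts the map.

The Jacobian is block triangular if we list the unchanged factors and $B_1$ first, then $\cS$, and then $Y_1$. Given the $B_j$ and $\cS^0$, the map on $\cS$ multiplies a subspace of dimension $s^{k-1}-s$ by $\alpha$ and fixes its orthogonal complement. Given the $B_j$ and $\cS$, each of the $d-s$ rows of $Y_1$ is multiplied by $I-(1-1/\alpha)u_1(u_1-v_1)^\top$, which has determinant $1/\alpha$. The total determinant is $\alpha^m$.

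It remains to bound the change in $h$. We have $\|\Delta\cS\|\le2\beta^{-0.13}$, and $\|\Delta A_1\|=\so(\beta^{-0.34})$ by Lemma~\ref{lem:invisible}.

\vspace{0.1in}
\noindent{\bf The loss} By \eqref{eq:split},
\[
A_1\cS^1_{(1)}=(A_1+a_1v_1^\top)\,\cS^0_{(1)}+a_1z_1^\top .
\]
Both terms are preserved, since $u_1^\top\cS^0_{(1)}=0$. The tensor $\cS-\cS^1$ is also preserved. Therefore
\[
\Delta\cW=(\Delta A_1)A_2\cdots A_k(\cS-\cS^1).
\]
Now $\cS-\cS^1$ is a sum of $k-1$ tensors, each of which has the factor $u_j$ in some mode $j\ne1$. Since $A_ju_j=a_j$, we get $\|\Delta\cW\|=\so(\beta^{-0.68})$. As $\|\cW-\cT_0-\cZ\|=\so(\beta^{-1/2})$, the first term of $h$ changes by $\so(\beta^{-0.18})$.

\vspace{0.1in}
\noindent{\bf Weight decay} For \eqref{eq:f}, the change in $V$ is $\so(\|\Delta\theta\|)=\so(\beta^{-0.13})$.

\vspace{0.1in}
\noindent{\bf The balancing regularizer} For \eqref{eq:fg}, note that $\Delta\cS_{(j)}(\cS^0_{(j)})^\top=0$ for every $j$. For $j=1$ this holds because $\cS^0_{(1)}z_1=0$, and for $j\ne1$ because $u_1^\top\cS^0_{(1)}=0$. Moreover,
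\[
\|\cS-\cS^0\|^2\le\sum_j\|u_j^\top\cS_{(j)}\|^2=\sum_j\big(\|a_j\|^2-u_j^\top D_ju_j\big)=\so(\beta^{-1/4}).
\]
Consequently,
\[
\|\Delta D_j\|\le\so(\|\Delta A_1\|)+2\|\Delta\cS\|\,\|\cS-\cS^0\|+\|\Delta\cS\|^2=\so(\beta^{-0.255}).
\]
The function $V/\beta$ is quartic in the $D_j$, which have norm $\so(\beta^{-1/4})$. So $V$ changes by $\so(\beta^{1-0.75-0.255})=\so(\beta^{-0.005})$.

For both objectives, the total change in $h$ is at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We bound the lowest Dirichlet eigenvalue of the diffusion on $\mathsf T$. Let $\psi_i=\min\{1,\|z_i\|/z_*-1\}$, and define
\[
g=\min\{1,\Gamma-h\}\prod_i\psi_i\quad\text{on }\mathsf T,\qquad g=0\quad\text{elsewhere}.
\]
This function is $\so(\beta)$-Lipschitz. Put $G=\int g^2e^{-h}$.

First we bound $G$ from below. Consider the point with
\[
A_i=\sum_{j\le s}e_je_j^\top,\qquad\cS=\sum_{j\le s}e_j^{\otimes k}+\sum_i(e_r\text{ in mode }i)\otimes z_i ,
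\]
where $z_i\in(\R^s)^{\otimes(k-1)}$ has norm $3z_*$ and is orthogonal to all $e_j^{\otimes(k-1)}$. Such vectors exist because $s^{k-1}>s$. At this point $\cW=\cT_0$ and $\|D_i\|=O(z_*^2)=O(\beta^{-0.32})$. So on the ball of radius $1/\beta$ around it, we have $h\le\Gamma_0$ and $g=1$ for both objectives. This ball has volume at least $\beta^{-2N}$. Hence $G\ge\beta^{-2N}e^{-\Gamma_0}$.

Next we bound $\int\|\nabla g\|^2e^{-h}$. By Lemma~\ref{lem:sublevel}, $\mathsf T$ has volume at most $\beta^N$. So the part of $\mathsf T$ where $h\ge\Gamma-2$ contributes at most
\[
\so(\beta^2)\,\beta^Ne^{-\Gamma+2}\le\so(\beta^{2-N})\,G .
\]
Let $\mathsf T_i=\{\theta\in\mathsf T:h<\Gamma-2,\ \|z_i\|<2z_*\}$. Almost everywhere on the rest of $\mathsf T$,
\[
\|\nabla g\|^2\le\so(z_*^{-2})\sum_i\mathbf 1_{\mathsf T_i}\prod_{j\ne i}\psi_j^2 .
\]
By Lemma~\ref{lem:expand}, $g\circ\Phi_i=\prod_{j\ne i}\psi_j$ on $\mathsf T_i$. A change of variables gives
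\[
G\ge\int_{\Phi_i(\mathsf T_i)}g^2e^{-h}\ge e^{-1}\alpha^m\int_{\mathsf T_i}\prod_{j\ne i}\psi_j^2\,e^{-h}.
\]
Since $m\le N$, these bounds combine to $\int\|\nabla g\|^2e^{-h}\le\so(\beta^{2-0.03m})\,G$.

By Lemma~\ref{lem:invisible}, the weights $e^{-h}$ and $e^{-h+\beta w}\propto e^{-\beta f}$ agree on $\mathsf T$ up to a factor of $e$. So the lowest Dirichlet eigenvalue $\mu_1$ of the diffusion on $\mathsf T$ satisfies
\[
\mu_1\le\frac{\int\|\nabla g\|^2e^{-\beta f}}{\beta\int g^2e^{-\beta f}}=\so(\beta^{1-0.03m}).
\]
Let $\varphi\ge0$ be a corresponding eigenfunction. Start the diffusion from the density proportional to $\varphi e^{-\beta f}$. By reversibility, it remains in $\mathsf T$ until time $\tau$ with probability exactly $e^{-\mu_1\tau}$. For $\tau=\beta^{m/40-2}$ this is $1-\so(1/\beta)>0.99$. So the probability exceeds $0.99$ for a set of starting points of positive volume. Finally, on $\mathsf T$ we have $\|\cW-\cT^*\|\ge|w-1|\ge1/2$.
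\end{proof}

\section{Conclusion}

We have located, up to an additive constant, the rank at which noisy gradient descent with weight decay stops being a polynomial time algorithm for Tucker decomposition from arbitrary starting points. The threshold cannot be read off from the local minima. The objective \eqref{eq:f} has spurious ones and is solved below the threshold, while \eqref{eq:fg} has none and traps the dynamics above it. What matters is whether the noise leaves unused capacity in the factors or in the core.

Several questions remain open. We have not optimized our polynomials. Our upper bounds use weight decay, and we do not know whether they extend to the balancing regularizer. Our lower bound is for worst case starting points. The volume count suggests that on a diagonal tensor, the dynamics started from zero also stalls once its rank is of order $d^{1/(k-1)}$, but we have not proved this. It would also be interesting to find the corresponding thresholds for tensor completion and for tree tensor networks, where Lemma~\ref{lem:tools} still applies.

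\begin{thebibliography}{99}\small

\bibitem[Achour et~al.(2025)]{achour}
E.~M. Achour, U.~L. Hryniewicz, and M.~Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268, 2025.

\bibitem[Anandkumar and Ge(2016)]{anandkumar}
A.~Anandkumar and R.~Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. In \emph{COLT}, 2016.

\bibitem[Ando(1979)]{ando}
T.~Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra Appl.}, 26, 1979.

\bibitem[Bakry et~al.(2014)]{bgl}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Balasubramanian et~al.(2022)]{bala}
K.~Balasubramanian, S.~Chewi, M.~A. Erdogdu, A.~Salim, and S.~Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. In \emph{COLT}, 2022.

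\bibitem[Ben~Arous et~al.(2020)]{benarous}
G.~Ben~Arous, R.~Gheissari, and A.~Jagannath. Algorithmic thresholds for tensor PCA. \emph{Ann. Probab.}, 48, 2020.

\bibitem[Chen et~al.(2023)]{chen}
F.~Chen, D.~Kunin, A.~Yamamura, and S.~Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. In \emph{NeurIPS}, 2023.

\bibitem[Cheng et~al.(2023)]{cheng}
X.~Cheng, B.~Wang, J.~Zhang, and Y.~Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. In \emph{NeurIPS}, 2023.

\bibitem[Chu and Ghahramani(2009)]{chu}
W.~Chu and Z.~Ghahramani. Probabilistic models for incomplete multi-dimensional arrays. In \emph{AISTATS}, 2009.

\bibitem[Dalalyan(2017)]{dalalyan}
A.~S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. B}, 79, 2017.

\bibitem[Das and Schramm(2026)]{das}
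A.~Das and T.~Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, part II: Langevin dynamics. arXiv:2610.38206, 2026.

\bibitem[Ferone et~al.(2012)]{fnt}
V.~Ferone, C.~Nitsch, and C.~Trombetti. A remark on optimal weighted Poincar\'e inequalities for convex domains. \emph{Rend. Lincei Mat. Appl.}, 23, 2012.

\bibitem[Frandsen and Ge(2020)]{fg}
A.~Frandsen and R.~Ge. Optimization landscape of Tucker decomposition. arXiv:2006.16297, 2020.

\bibitem[Furman et~al.(2026)]{furman}
Z.~Furman, S.~W\"aldchen, Y.~Bei, and L.~Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.

\bibitem[Ge et~al.(2015)]{ge2015}
R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In \emph{COLT}, 2015.

\bibitem[Han et~al.(2022)]{han}
R.~Han, R.~Willett, and A.~R. Zhang. An optimal statistical and computational framework for generalized tensor estimation. \emph{Ann. Statist.}, 50, 2022.

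\bibitem[Hoff(2016)]{hoff}
P.~D. Hoff. Equivariant and scale-free Tucker decomposition models. \emph{Bayesian Anal.}, 11, 2016.

\bibitem[Jin et~al.(2017)]{jin}
C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. In \emph{ICML}, 2017.

\bibitem[Kunin et~al.(2021)]{kunin}
D.~Kunin, J.~Sagastuy-Brena, S.~Ganguli, D.~Yamins, and H.~Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. In \emph{ICLR}, 2021.

\bibitem[Li and Erdogdu(2023)]{li}
M.~Li and M.~A. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. \emph{Bernoulli}, 29, 2023.

\bibitem[Liu et~al.(2024)]{liu}
K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In \emph{FOCS}, 2024.

\bibitem[Moitra and Risteski(2020)]{moitra}
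A.~Moitra and A.~Risteski. Fast convergence for Langevin diffusion with manifold structure. arXiv:2002.05576, 2020.

\bibitem[Payne and Weinberger(1960)]{pw}
L.~E. Payne and H.~F. Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Arch. Rational Mech. Anal.}, 5, 1960.

\bibitem[Raginsky et~al.(2017)]{raginsky}
M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In \emph{COLT}, 2017.

\bibitem[Sankar et~al.(2006)]{sst}
A.~Sankar, D.~A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28, 2006.

\bibitem[Tong et~al.(2021)]{tong}
T.~Tong, C.~Ma, A.~Prater-Bennette, E.~Tripp, and Y.~Chi. Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. arXiv:2104.14526, 2021.

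\bibitem[Tucker(1966)]{tucker}
L.~R. Tucker. Some mathematical notes on three-mode factor analysis. \emph{Psychometrika}, 31, 1966.

\bibitem[Watanabe(2009)]{watanabe}
S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem[Xia and Yuan(2017)]{xia}
D.~Xia and M.~Yuan. On polynomial time methods for exact low rank tensor completion. arXiv:1702.06980, 2017.

\bibitem[Zhang et~al.(2017)]{zhang}
Y.~Zhang, P.~Liang, and M.~Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. In \emph{COLT}, 2017.

\end{thebibliography}

\end{document}
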